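# The Exponential Price of Network Metrics in Dependence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A popular way to test whether a network depends on its nodal attributes is to turn the graph into a distance matrix and apply a distance-based correlation. For exchangeable latent position graphs with a binary attribute, we determine how much this can lose when the metric is chosen as well as possible. If some test detects the dependence with $N$ nodes, then distance correlation, run on two Euclidean embeddings built from that test, detects it with $O(2^{N/2})$ nodes. This order is exact. There are block models, with edge weights in a fixed finite set, on which distance correlation needs $\Omega(2^{N/2})$ nodes with any bounded number of metrics, even metrics designed for the model. Multiscale graph correlation and the Heller–Heller–Gorfine test need $\Omega(2^{N/2}/\sqrt N)$. For unweighted graphs these lower bounds hold with a smaller exponent. We also give an explicit unweighted model on which a test based on rank modulo two is consistent with $N$ nodes, while distance correlation with any single metric, at small levels, still has power bounded away from one with $2^{(1/2-\varepsilon)N}$ nodes.

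*Keywords:* testing independence, exchangeable graph, network metric, distance correlation, sample complexity

## 1 Introduction

Networks in social science and biology usually come with measurements on their nodes, and an analysis often begins by asking whether the two are related. The data are an $n\times n$ adjacency matrix $\mathbf A$ and attributes $\mathbf X=(X_1,\dots,X_n)$. The null hypothesis is that they are independent.

One approach fits a low-dimensional latent space model and tests its factors against the attributes [3, 4]. The nonparametric approach of [1], developed further in [2], computes diffusion distances from $\mathbf A$. It then applies distance correlation (`dCorr`) [5], the Heller–Heller–Gorfine test (`HHG`) [6], or multiscale graph correlation (`MGC`) [7]. Its guarantees are asymptotic, and [1] asks for a diffusion time with provable finite-sample performance. We ask how much could be gained by replacing the diffusion distance with any metric at all.

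Related limitations are known in other problems. Standard kernel and distance tests lose power in high dimension [8]. They can also be minimax suboptimal, which a better kernel repairs [9]. In graph two-sample testing, tree statistics can miss differences that cycles reveal [10]. In learning theory, no single low-dimensional embedding serves most concept classes [11] or all parities [12]. These results either fix the statistic or choose the hard target after the embedding. In our lower bounds the model comes first, and the metric may depend on it and on the whole observed graph. We know of no earlier bound of this kind for network dependence testing, nor of a general upper bound to match it.

We show that the worst-case price of distance correlation is a change in sample size from $N$ to $\Theta(2^{N/2})$. The obstruction is that a graph determines its latent positions only up to symmetry. A test that sees the attributes can search over the symmetries, whereas a metric is fixed before the attributes are read.

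The upper bound combines the hybrid argument [13] with random weights in the spirit of [14]. The lower bound combines random coding with a counting argument in the tradition of [11, 15]. The explicit example uses the familiar advantage of Gaussian elimination over low-degree statistics (see [16]) and the classical switching relation between quadratic and symplectic graphs [17].

## 2 Results

### 2.1 Models and Network Metrics

A *model* generates i.i.d. pairs $(\xi_i,X_i)$ with $X_i\in\{\pm1\}$ and sets $A_{ij}=a(\xi_i,\xi_j,\zeta_{ij})$ for $i\ne j$, with $A_{ii}=0$. The $\zeta_{ij}=\zeta_{ji}$ are further independent uniform variables. The graph is thus exchangeable and the attributes are i.i.d., as in [1]. Weights and directions are allowed.

The *power* of a test is its rejection probability on $(\mathbf A,\mathbf X)$. Its *size* is its rejection probability on $(\mathbf A,\mathbf X')$, where $\mathbf X'$ is an independent copy of $\mathbf X$. Its *advantage* is power minus size.

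A *network metric* is any symmetric matrix $C$ with zero diagonal that is computed from $\mathbf A$ and independent randomness. This includes diffusion distances at every time and embedding dimension. On the attributes we use $D_{ij}=|x_i-x_j|=1-x_ix_j$, which is the only metric on two points up to scale.

For $x\in\{\pm1\}^n$, let $|x|$ count the entries equal to $+1$, let $\bar x$ be the mean, and put $\tilde x=x-\bar x\mathbf 1$. Double centering turns $D$ into $-\tilde x\tilde x^T$, so

$$\texttt{dCov}(C,x)=-n^{-2}\,\tilde x^TC\tilde x. \tag{1}$$

The permutation p-value of a statistic $S$ is $P_\pi\{S(\pi x)\ge S(x)\}$ for a uniform permutation $\pi$. It is the same for `dCov` and `dCorr`. Below, $K$ and $c$ are positive absolute constants that may change from line to line, and $K_J$ depends only on $J$. All proofs are in the Appendix.

### 2.2 Distance Correlation Can Imitate Any Test

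**Theorem 2.1** (Upper bound)**.** Let $\psi$ be a test on $N\ge2$ nodes. For every $n\ge 2N$ there are two randomized network metrics $C^+$ and $C^-$, both Euclidean distance matrices, whose construction uses $\psi$ but not the model and which have the following property. Suppose that $\psi$ has advantage $\delta>0$ on a model, that $\alpha,\beta\in(0,1)$, and that

$$n\ \ge\ \frac{K\,2^{N/2}}{\delta^2\sqrt{\alpha\beta^3}} .$$

Then, with probability at least $1-\beta$, one of the two `dCorr` permutation p-values is at most $\alpha/2$. Each p-value separately is at most $\alpha/2$ with probability at least $1/2-\beta$.

Rejecting when either p-value is at most $\alpha/2$ therefore gives a level $\alpha$ test with power at least $1-\beta$. No smoothness, rank or eigenvalue condition is needed.

### 2.3 No Metric Does Better

The method in [2] selects among several diffusion times, so the lower bound should allow such a choice. A *$J$-metric test* based on a statistic $S$ first picks metrics $C^1,\dots,C^J$ and critical values $q^j_m$, for $1\le j\le J$ and $0\le m\le n$. These may depend on the model, on $\mathbf A$, and on independent randomness. The test then decides by a fixed rule from the pairwise comparisons among the $2J$ numbers

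$$S(C^j,\mathbf X),\qquad q^j_{|\mathbf X|},\qquad j=1,\dots,J.$$

This covers permutation tests, Bonferroni combinations, and permutation tests of the largest of the $J$ statistics. It also covers Monte Carlo calibration, because the resampled vectors can be drawn in advance for each value of $|\mathbf X|$.

Once the metrics and critical values are picked, the rejection region is a subset of $\{\pm1\}^n$. We measure the family of all possible regions by its Vapnik–Chervonenkis (VC) dimension $V_n$. By `MGC` we mean the statistic of [7] with minimal ranks for ties and deterministic thresholds.

**Lemma 2.2** (Complexity of distance-based tests)**.** For $J$-metric tests on $n\ge2$ nodes:

- (a) $V_n\le K_Jn^2$ for `dCorr`.
- (b) $V_n\le K_Jn^2\log n$ for `MGC` and `HHG`.
- (c) $V_n\le K_Jdn^2$ for any fixed statistic, if the metrics are stored with $d\ge 1$ bits per entry.

**Theorem 2.3** (Lower bound)**.** For each $n$, fix a family $\mathcal R_n$ of subsets of $\{\pm1\}^n$ with VC dimension $V_n$. For every sufficiently large $k$ there is an undirected block model with $4^k$ equally likely blocks and edge weights in $\{1,\dots,2^{24}\}$, whose attribute is a balanced function of the block, such that:

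- (i) For every $n$, a test that picks $R\in\mathcal R_n$ without reading $\mathbf X$, and rejects when $\mathbf X\in R$, has advantage at most $K\sqrt{(V_n+n^2)/2^k}$.
- (ii) Some test on $N=k+7$ nodes has size at most $0.01$ and power at least $0.99$.

The same holds for an unweighted block model with edge probabilities $0.2$ and $0.5$, with $N=700k$ in (ii).

The tests in both (i) and (ii) may know the model. Combining the three statements gives the exact order.

**Corollary 2.4** (The price of network metrics)**.** Fix $J\ge2$. For a model, let $n^*$ be the least $n$ at which some $J$-metric `dCorr` test has size at most $0.05$ and power at least $0.9$. Over all models, weighted ones included, on which some $N$-node test has advantage at least $0.9$,

$$\sup n^*=\Theta(2^{N/2})\qquad(N\to\infty).$$

The same holds for $J=1$ if $n^*$ is defined with power $0.4$. For `MGC` and `HHG`, the corresponding suprema are $\Omega(2^{N/2}/\sqrt N)$.

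## 3 Explicit Examples

The model in Theorem 2.3 is found by a random construction, and its fast test uses exhaustive search. An exponential gap also occurs in simple unweighted models. Let $k$ be even, let $\xi_i$ be uniform on $\mathbb F_2^k$, and put

$$Q(v)=v_1v_2+\dots+v_{k-1}v_k,\qquad X_i=(-1)^{Q(\xi_i)},\qquad A_{ij}\sim\mathrm{Bernoulli}\big(W(\xi_i+\xi_j)\big). \tag{2}$$

**Theorem 3.1** (Explicit separation)**.** There are absolute constants $\alpha_0,c>0$ such that the following hold in model (2).

- (a) Fix $\varepsilon\in(0,1/2)$ and let $k$ be large in terms of $\varepsilon$. For every $W$, every network metric, and $k\le n\le2^{(1/2-\varepsilon)k}$, the `dCorr` permutation test at any level $\alpha\le\alpha_0$ has power at most $1-c\varepsilon$.
- (b) Let $W=Q$ and $y_i=(1-X_i)/2$. Consider the permutation test that rejects for small values of the rank of $(A_{ij}+y_i+y_j)$ over $\mathbb F_2$. On $N=k+\lceil2\log_2k\rceil$ nodes, its power at any fixed level tends to one as $k\to\infty$.
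- (c) Let $W(v)=3/4-\mathrm{wt}(v)/(2k)$, where $\mathrm{wt}$ is the Hamming weight. Some test on $N=k^5$ nodes has size tending to zero and power tending to one.

The statistic in (b) takes cubic time and has no tuning parameter. The graph in (c) is a random dot product graph of dimension $k+1$, with edge probabilities in $[1/4,3/4]$, in which similar nodes connect more often.

## 4 Conclusion And Future Work

With a binary attribute, two well-chosen metrics let distance correlation detect whatever another test detects. In the worst case this costs $\Theta(2^{N/2})$ nodes in place of $N$, and no choice of diffusion time or embedding removes the cost. The hard models have many latent classes, so the results do not conflict with consistency for a fixed model or with the simulations in [1].

Three questions remain open. First, we do not know whether one metric always reaches power near one with $O(2^{N/2})$ nodes. Second, for unweighted graphs we obtain the exponent $1/2$ only in the weaker sense of Theorem 3.1(a), and the exact order for several metrics or for `MGC` is unknown. Third, the upper bound is proved only for binary attributes.

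## 5 Appendix

### 5.1 Proofs

***Proof of Theorem 2.1.***

*Step 1: a test yields predictors.* View $\psi(\mathbf A,x)\in[0,1]$ as a rejection probability. For $1\le j\le N$, $z\in\{\pm1\}^{j-1}$ and $0\le\ell\le N-j$, let $h_{j,z,\ell}(\mathbf A)$ be the average of

$$\tfrac12\big[\psi(\mathbf A,(z,1,y))-\psi(\mathbf A,(z,-1,y))\big]$$

over $y\in\{\pm1\}^{N-j}$ with $|y|=\ell$. These functions are bounded by $1/2$ and depend only on $\psi$.

Let $\mu=EX_1$ and $\bar h_{j,z}=\sum_\ell P(|X'_{>j}|=\ell)\,h_{j,z,\ell}$. Replace $X_j'$ by $X_j$ for $j=1,\dots,N$ in turn. Since $\psi$ is affine in each binary coordinate, telescoping gives

$$\delta=\sum_{j=1}^NE\big[(X_j-\mu)\,\bar h_{j,X_{<j}}(\mathbf A)\big]. \tag{3}$$

*Step 2: features.* In the $n$-node graph, fix $M=\lfloor n/N\rfloor$ disjoint ordered lists $\Lambda_1,\dots,\Lambda_M$ of $N-1$ nodes each. For $i\notin\Lambda_r$, let $\mathbf A^{r,j,i}$ be the graph induced on $\Lambda_r$ with $i$ inserted in position $j$.

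Put $\omega_j=(N-j+1)^2$. Let $\mathcal G_r$ be the list of vectors $g\in\mathbb R^n$, one for each $(j,z,\ell)$, defined by

$$g_i=\omega_j\,h_{j,z,\ell}(\mathbf A^{r,j,i})\quad(i\notin\Lambda_r),\qquad g_i=0\quad(i\in\Lambda_r).$$

Then

$$\sum_{g\in\mathcal G_r}\|g\|_\infty^4\le\sum_{j=1}^N2^{j-1}(N-j+1)^9\le K2^N. \tag{4}$$

Write $L_g(x)=\langle g,\tilde x\rangle/n$. Sums over $g$ below run over all $M$ lists.

*Step 3: the metrics.* Draw independent standard normal variables $\gamma_g$, and set

$$T(x)=M^{-1/2}\sum_g\gamma_gL_g(x)^2,\qquad C^\pm_{ii'}=I(i\ne i')\pm\eta M^{-1/2}\sum_g\gamma_g(g_i-g_{i'})^2 .$$

At $\eta=0$ these are the distances of a regular simplex. The Gram matrix of its edges at one vertex is positive definite and is a continuous function of the distances. Hence both $C^\pm$ are Euclidean distance matrices for a small $\eta>0$ chosen from $\mathbf A$ and $\gamma$.

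By (1) and $\langle\mathbf 1,\tilde x\rangle=0$,

$$\texttt{dCov}(C^\pm,x)=n^{-2}\|\tilde x\|^2\pm2\eta T(x).$$

The first term is permutation invariant, so the two p-values are those of $T$ and $-T$.

*Step 4: the signal.* Let $Z_{r,j}$ be the attributes of the first $j-1$ nodes of $\Lambda_r$. Define

$$\Gamma_{r,i}=\sum_{j}(X_i-\mu)\,\bar h_{j,Z_{r,j}}(\mathbf A^{r,j,i}),\qquad Y=\frac1{Mn}\sum_r\sum_{i\notin\Lambda_r}\Gamma_{r,i}.$$

We have $|\Gamma_{r,i}|\le N$. By (3) and exchangeability, $E\Gamma_{r,i}=\delta$, so $EY\ge\delta/2$.

Two terms are independent unless their node sets $\Lambda_r\cup\{i\}$ meet, and each term meets at most $3n$ terms. Thus $\operatorname{Var}Y\le3N^2/M$.

Let $\tilde Y$ be $Y$ with $X_i-\bar X$ in place of $X_i-\mu$. Since $|Y-\tilde Y|\le N|\bar X-\mu|/2$, Chebyshev's inequality gives

$$P(\tilde Y<\delta/4)\le KN^3/(n\delta^2). \tag{5}$$

Each $\bar h_{j,z}$ is a convex combination of the $h_{j,z,\ell}$, and $\sum_j1/\omega_j\le2$. Therefore $\tilde Y\le\frac2M\sum_r\max_{g\in\mathcal G_r}|L_g(\mathbf X)|$. When $\tilde Y\ge\delta/4$, Jensen's inequality yields

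$$\sigma^2:=\frac1M\sum_gL_g(\mathbf X)^4\ge(\delta/8)^4. \tag{6}$$

Given the data, $T(\mathbf X)$ is normal with mean zero and variance $\sigma^2$.

*Step 5: the permutation distribution.* We have $L_g(\pi x)=\frac2n\sum_{i\in I}(g_i-\bar g)$, where $I$ is a uniform subset of size $|x|$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [18, Theorem 4]. Hence $E_\pi L_g(\pi x)^4\le K\|g\|_\infty^4/n^2$. By (4), for all data,

$$E_\gamma E_\pi T(\pi\mathbf X)^2\le K2^N/n^2 .$$

Put $\kappa=2^N/(\alpha n^2\delta^4)$ and $\tau=\kappa^{1/3}\delta^2$. The hypothesis on $n$ lets us assume $\kappa\le1$. Two applications of Markov's inequality show that

$$P_\pi\{|T(\pi\mathbf X)|\ge\tau\}\le\alpha/2 \tag{7}$$

except with probability $K\kappa^{1/3}$. Since $N^3\le K2^{N/2}$, the bound in (5) is also at most $K\kappa^{1/3}$.

Under (6), each of the disjoint events $T(\mathbf X)>\tau$ and $T(\mathbf X)<-\tau$ has conditional probability at least $1/2-64\kappa^{1/3}$. Under (7), the first makes the p-value of $C^+$ at most $\alpha/2$, and the second does the same for $C^-$. All the error terms sum to at most $\beta$ when the constant in the theorem is large enough. □

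***Proof of Lemma 2.2.*** We use Warren's bound in the form given in [15]: $s\ge p$ polynomials of degree at most two in $p$ real variables have at most $(16es/p)^p$ sign patterns.

Suppose that a region is specified by one of $2^\ell$ labels and by $p$ real parameters. Suppose also that, given the label, membership of each $x$ is determined by the signs of $h$ such polynomials in the parameters. If $V\ge p$ points are shattered, then $2^V\le2^\ell(16eVh/p)^p$. Using $\log_2t\le t/2+1$ with $t=V/p$, we get

$$V\le K(\ell+p\log 2h). \tag{8}$$

The label always includes the decision rule, which takes $K_J$ bits. The parameters always include the $J(n+1)$ critical values.

(a) Add the entries of the metrics, rescaled to have distance variance one or zero, as parameters. For fixed $x$, `dCorr` is linear in them. So $p\le K_Jn^2$ and $\ell,h\le K_J$.

(b) Put the nearest-neighbor ranks of every metric in the label, so that $\ell\le K_Jn^2\log n$. The ranks and $x$ determine `HHG`.

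For `MGC`, given the ranks and $x$, each local correlation is a linear form in $C$ multiplied by one of $n$ normalizing factors that depend only on $C$. Treat the entries and these factors as free parameters. `MGC` selects a local correlation by comparing the local correlations with one another and with a fixed threshold. Thus $p\le K_Jn^2$ and $h\le K_Jn^4$.

(c) Put the metrics themselves in the label, so that $\ell\le K_Jdn^2$ and $h\le K_J$.

In each case (8) gives the claim. □

***Proof of Theorem 2.3.***

*Construction.* The blocks are pairs $\xi=(u,v)\in\{1,\dots,2^k\}\times\mathbb F_2^k$. Write $\xi+s=(u,v+s)$ for $s\in\mathbb F_2^k$. Give a pair of blocks the *key*

$$e(\xi,\xi')=(\{u,u'\},\,v+v'),$$

which is unchanged by a common shift.

Let $w$ map keys to $\{1,\dots,b\}$, and draw $A_{ij}$ from $F_{w(e(\xi_i,\xi_j))}$. In the weighted model, $b=2^{24}$ and $F_t$ is the point mass at $t$. In the unweighted model, $b=2$ and $F_1,F_2$ are Bernoulli laws with means $0.2$ and $0.5$.

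Fix $s_0\ne0$ and let $X_i=f(\xi_i)$, where $f$ is $\pm1$-valued and $f(\xi+s_0)=-f(\xi)$. Then $\mathbf X$ is uniform on $\{\pm1\}^n$. We find an $f$ for which (i) holds for every $w$, and a $w$ for which (ii) holds for every such $f$.

*Proof of (i).* Generate the blocks as $\xi_i=\chi_i+s$, with the $\chi_i$ and $s$ independent and uniform. The graph depends only on $\chi$ and the edge noise, so $s$ is independent of $(\chi,R)$. With $x^s=(f(\chi_i+s))_{i\le n}$, the advantage is at most $E_\chi Z_n$, where

$$Z_n=\sup_{R\in\mathcal R_n}\Big|\,2^{-k}\#\{s:x^s\in R\}-2^{-n}\#R\,\Big| .$$

Let $\mathcal D$ be the event that the first coordinates of the $\chi_i$ are distinct. Then $P(\mathcal D^c)\le\min(1,n^22^{-k})\le n2^{-k/2}$.

Choose $f$ uniformly subject to its constraint, and fix $\chi\in\mathcal D$. Taking one $s$ from each pair $\{s,s+s_0\}$ gives $2^{k-1}$ independent uniform vectors $x^s$. The remaining vectors are their negatives.

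For $m$ i.i.d. points and a class of VC dimension $V\ge1$, the expected uniform deviation of the empirical measure is at most $K\sqrt{V/m}$ [19, Theorem 8.3.23]. Applying this to each half gives

$$E_fZ_n\le K\sqrt{(V_n+1)/2^k}.$$

Changing one of the independent vectors changes $Z_n$ by at most $2^{1-k}$. The Efron–Stein inequality therefore gives $\operatorname{Var}_fZ_n\le2^{-k}$.

By Jensen's inequality, $\bar Z_n=E_\chi[Z_nI(\mathcal D)]$ obeys the same two bounds. Hence

$$P_f\{\bar Z_n>E_f\bar Z_n+2n2^{-k/2}\}\le1/(4n^2).$$

These probabilities sum to less than one, so a single $f$ satisfies (i) for all $n$.

*Proof of (ii).* Call an $N$-tuple of blocks with distinct first coordinates a *configuration*. The test finds a configuration $\hat\xi$ that maximizes the likelihood of $\mathbf A$. It rejects if $\mathbf X=(f(\hat\xi_i+s))_i$ for some $s$. Its size is at most $2^{k-N}<0.01$.

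The true tuple $\xi$ is a configuration with probability $1-o(1)$, and the test rejects whenever $\hat\xi$ is a shift of $\xi$. Fix a configuration $\xi$, and let $w$ have independent uniform values.

From each other shift class of configurations, choose a representative $\xi'$ that agrees with $\xi$ in as many positions as possible. Let $m\ge1$ be the number of disagreements. Write $e_{ij}$ and $e'_{ij}$ for the keys under $\xi$ and $\xi'$.

Every disagreeing position $i$ has $e_{ij}\ne e'_{ij}$ for at least $N/2$ indices $j\neq i$. There are two cases.

- If $u_i'\ne u_i$, equality forces $u_j=u'_i$. This holds for at most one $j$, and $N-2\ge N/2$.
- If $\xi'_i=\xi_i+s$ with $s\ne0$, equality forces $\xi'_j=\xi_j+s$. The positions with this property, including $i$, are disjoint from the agreeing positions. By the choice of representative they are no more numerous, so there are at most $N/2$ of them.

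Thus at least $mN/4$ unordered pairs have $e_{ij}\ne e'_{ij}$. Join the two keys of each such pair by an edge. The $e_{ij}$ are distinct, as are the $e'_{ij}$, so the resulting loopless multigraph has maximum degree at most two. It therefore contains a forest with at least $mN/8$ edges. Along a forest, the events $w(e_{ij})=w(e'_{ij})$ are independent, each with probability $1/b$.

For $t\ne t'$, let $\rho=\sum_a\sqrt{F_t(a)F_{t'}(a)}$. This is $0$ in the weighted model and $\sqrt{0.9}$ in the unweighted model. Put $\theta=1/b+(1-1/b)\rho$.

Any two mass functions satisfy $P\{P'\ge P\}\le\sum\sqrt{PP'}$. So, on average over $w$, the likelihood of $\xi'$ is at least that of $\xi$ with probability at most $\theta^{mN/8}$. Summing over classes bounds the average probability that $\hat\xi$ is not a shift of $\xi$ by

$$\sum_{m\ge1}\binom Nm4^{km}\theta^{mN/8}=(1+4^k\theta^{N/8})^N-1 .$$

In the weighted model $\theta=2^{-24}$ and $N\ge k$. In the unweighted model $\theta<0.975$ and $N=700k$. In both cases $\theta^N\le2^{-24k}$, so the bound is at most $(1+2^{-k})^N-1=o(1)$. After averaging over $\xi$, some $w$ does at least as well as the average. □

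***Proof of Corollary 2.4.*** The upper bounds follow from Theorem 2.1 with $\alpha=0.05$ and $\beta=0.1$. For the lower bounds, apply Theorem 2.3 with $k=N-7$ to the families in Lemma 2.2. An advantage of $0.35$ then requires $n^2\ge2^k/K_J$ for `dCorr`, and $n^2\log n\ge2^k/K_J$ for `MGC` and `HHG`. □

***Proof of Theorem 3.1.*** We have $Q(v+v')=Q(v)+Q(v')+v^T\Omega v'$ for an invertible alternating matrix $\Omega$ over $\mathbb F_2$. Also $EX_1=2^{-k/2}$.

*Part (a), Step 1: the statistic.* For $i\ne j$, write $C_{ij}=-B_{ij}-(a_i+a_j)/4+a_0$, where $\sum_{i=1}^na_i=0$ and $B$ is symmetric with zero diagonal and zero row sums. This is the usual two-way decomposition, which exists for $n\ge3$. Put $a=(a_1,\dots,a_n)$. By (1) and $\tilde x_i^2=1-2x_i\bar x+\bar x^2$,

$$n^2\,\texttt{dCov}(C,x)=T(x)+a_0\|\tilde x\|^2,\qquad T(x)=x^TBx+\bar x\,a^Tx=\sum_{i<j}t_{ij}x_ix_j,$$

where $t_{ij}=2B_{ij}+(a_i+a_j)/n$. The p-value is therefore that of $T$.

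If $B$ and $a$ vanish, then $T=0$ and the test does not reject. Otherwise, rescale so that $\|B\|_F^2+\|a\|^2/n=1$. In both cases $\sum t_{ij}^2\le K$.

*Step 2: what rejection requires.* Fix $x$ with $|\bar x|\le1/2$, and let $z=\pi x$. The zero sums give $E_\pi T(z)=0$ and make the two parts of $T(z)$ uncorrelated.

In $(z^TBz)^2$, the coefficients of index pairs that share two, one and no indices total $2\|B\|_F^2$, $-4\|B\|_F^2$ and $2\|B\|_F^2$, respectively. Hence, for $n\ge8$,

$$\nu^2:=E_\pi T(z)^2=2\|B\|_F^2\,E_\pi[(1-z_1z_2)(1-z_3z_4)]+\bar x^2\|a\|^2E_\pi[1-z_1z_2]\ \ge\ c\min(1,n\bar x^2).$$

For $|\bar x|\le 1/2$, every polynomial $F$ of degree at most two in $z$ satisfies $\|F\|_2\le K\|F\|_{4/3}$. This is hypercontractivity on a slice of the cube [20]; see [21, equations (2) and (3)].

Hölder's inequality gives $\|T\|_{4/3}^2\le\|T\|_1\|T\|_2$. Thus $E_\pi T_+=\|T\|_1/2\ge2c_1\nu$ for an absolute $c_1>0$. By Cauchy–Schwarz, $P_\pi(T\ge c_1\nu)\ge c_1^2$.

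Set $\alpha_0=c_1^2/2$. When $|\bar X|\le1/2$, rejection then forces

$$T(\mathbf X)>c\min(1,\sqrt n\,|\bar X|). \tag{9}$$

*Step 3: the alternative.* Write $\xi_i=\chi_i+s$, with all terms independent and uniform. Then $s$ is independent of $\chi$ and the metric jointly, and

$$X_iX_j=(-1)^{Q(\chi_i)+Q(\chi_j)}\,(-1)^{(\chi_i+\chi_j)^T\Omega s}.$$

Let $m=\lceil1/\varepsilon\rceil$. Let $\mathcal E$ be the event that the $\chi_i$ are distinct and that no $m$ pairs have the same sum $\chi_i+\chi_j$. For distinct $\chi_i$, different pairs with equal sums are disjoint. So

$$P(\mathcal E^c)\le n^22^{-k}+n^{2m}2^{-k(m-1)}\le 2^{-2\varepsilon k}+2^{-k}.$$

On $\mathcal E$, each $X_iX_j$ is a nontrivial character of $s$ up to sign, and each character occurs fewer than $m$ times. By orthogonality and Cauchy–Schwarz, $T'=T(\mathbf X)I(\mathcal E)$ has $ET'=0$ and $ET'^2\le Km$.

Since $n\ge k$ and $\sqrt n\,EX_1\to0$, the variable $\sqrt n\bar X$ is asymptotically standard normal. Thus $P(|\bar X|>1/2)=o(1)$, and $P(\sqrt n|\bar X|<0.1)<0.09$ for large $k$.

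Let $p$ be the power. By (9), $P(T'>c)\ge p-0.1$ and $P(T'<0)\le1-p+o(1)$. Therefore

$$c\,(p-0.1)\le ET'_+=ET'_-\le\sqrt{Km\,(1-p+o(1))}.$$

As $m\le2/\varepsilon$, this gives $p\le1-c\varepsilon$ for large $k$, after adjusting $c$.

*Part (b).* Let $\Xi$ be the $N\times k$ matrix with rows $\xi_i$. At the observed $y$, the matrix in the statement is $\Xi\Omega\Xi^T$, which has rank at most $k$. At $y+v$, it is

$$\Xi\Omega\Xi^T+v\mathbf 1^T+\mathbf 1v^T .$$

This has rank $k+2$ whenever $[\Xi,\mathbf 1,v]$ has full column rank.

The matrix $[\Xi,\mathbf 1]$ has full column rank except with probability at most $2^{k+1-N}$. In that case at most $2^{k+1}$ attribute vectors give rank at most $k$, so the p-value is at most $2^{k+1}/\binom N{|\mathbf X|}$.

This bound exceeds $\alpha$ for at most $(N+1)2^{k+1}/\alpha$ values of $\mathbf X$. Each has probability at most $2^{-N}(1+2^{-k/2})^N\le2^{1-N}$ for large $k$. The test thus fails to reject with probability $O(N2^{k-N}/\alpha)=o(1)$.

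*Part (c).* Let $z_i\in\{\pm1\}^k$ have coordinates $(-1)^{\xi_{i,1}},\dots,(-1)^{\xi_{i,k}}$. The edge probability is $1/2+\langle z_i,z_j\rangle/(4k)$.

Given $z_i$ and $z_j$, the products $(A_{il}-\frac12)(A_{jl}-\frac12)$ for $l\ne i,j$ are i.i.d. They take the values $\pm1/4$ and have mean $\langle z_i,z_j\rangle/(16k^2)$. Let $\hat G_{ij}$ be the nearest integer to $16k^2$ times their average, and put $\hat G_{ii}=k$. By Hoeffding's inequality, $\hat G$ is the Gram matrix of the $z_i$ except with probability at most

$$N^2e^{-(N-2)/(128k^4)}=o(1).$$

Reject if $\mathbf X$ is the attribute vector of some tuple $(z_i)$ with Gram matrix $\hat G$. The power tends to one.

A Gram matrix determines a spanning set of at most $k$ indices, and it determines the coefficients expressing every other vector in terms of those. So at most $2^{k^2}$ tuples share it. The size is therefore at most $2^{k^2}(3/4)^N=o(1)$. □
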